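# Optimal Summaries and Memory for Bures–Wasserstein Fréchet Regression in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Fréchet regression of positive definite matrices under the Bures–Wasserstein metric requires a barycenter with signed weights. Nguyen and Uribe gave two projection-free methods for it. One reads all $n$ responses at every step, and the other avoids this under a stronger form of their Spectral Dominance condition. We determine how much of the data must be retained as the error $\varepsilon$ tends to zero, when the matrix size $d\ge2$ is fixed and the spectra lie in a fixed compact subinterval of $(0,\infty)$.

For a fixed number of covariates, one reweighted subsample of size $O(\log^{2d-2}(1/\varepsilon))$ reproduces the gradient at every query. This size is optimal, even among synthetic summaries of polynomially bounded magnitude. Under Spectral Dominance with a fixed margin and bounded total weight, the optimal memory for any fixed number $P$ of sequential passes is
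$$\Theta\big(\log^{\alpha}(1/\varepsilon)\big)\ \text{bits},\qquad \alpha=\Big(1-\big(\tfrac{2d-2}{2d-1}\big)^P\Big)^{-1}.$$
The lower bound covers all randomized algorithms, in worst-case input order. The exponents grow only linearly in $d$ because the root fidelity, the nonlinear term of the squared distance, satisfies a system of sixth-order differential equations.

## 1 Introduction

Diffusion tensor imaging produces very many small symmetric positive definite (SPD) matrices. The largest experiment of Nguyen and Uribe [1], for example, regresses $100{,}000$ matrices of size $3\times3$. In this regime, the main cost is storing and revisiting the sample.

Given covariates $X_k\in\mathbb R^p$ and responses $\Sigma_k\in\mathbb S^d_{++}$, global Fréchet regression [2] assigns to a query $x$ the weights
$$\lambda_k=s_k(x)/n,\qquad s_k(x)=1+(X_k-\bar X)^\top\hat C^{-1}(x-\bar X).$$
Here $\bar X$ and $\hat C\succ0$ are the mean and covariance of the empirical covariate distribution. The weights sum to one and may be negative. Under the Bures–Wasserstein (BW) metric, the prediction solves
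$$\min_{S\in\mathbb S^d_{++}}F(S):=\sum_{k=1}^n\lambda_kW_2^2(S,\Sigma_k),\tag{1}$$
where
$$W_2^2(S,\Sigma)=\operatorname{Tr}S+\operatorname{Tr}\Sigma-2f(S,\Sigma),\qquad f(S,\Sigma)=\operatorname{Tr}(S^{1/2}\Sigma S^{1/2})^{1/2}.$$

Nguyen and Uribe prove that a solution exists under *Spectral Dominance*:
$$\Delta:=\sum_{\lambda_k>0}\lambda_k\sqrt{\lambda_{\min}(\Sigma_k)}-\sum_{\lambda_k<0}|\lambda_k|\sqrt{\lambda_{\max}(\Sigma_k)}>0.\tag{2}$$
The same condition makes the Riemannian gradient step
$$S\mapsto(I-\eta\nabla F(S))\,S\,(I-\eta\nabla F(S)),\qquad0<\eta\le1,\tag{3}$$
*projection-free*, meaning that $I-\eta\nabla F(S)\succ0$ for every $S$. Each step needs a pass over the data. Their pairwise stochastic method has steps whose cost is independent of $n$, but it requires a stronger condition than (2).

Under the Log-Euclidean metric, the single sum $\sum_k\lambda_k\log\Sigma_k$ determines the prediction. This suggests the question: *How far can the dependence of BW regression on the full sample be reduced, by any method?*

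**Our contributions.** We answer this question for fixed $d\ge2$ and responses in
$$\mathcal S_\kappa=\{\Sigma:\kappa^{-1/2}I\preceq\Sigma\preceq\kappa^{1/2}I\},$$
with fixed $\kappa>1$. Write $L=\log(1/\varepsilon)$.

1. **An effective dimension.** The Taylor polynomials of order $m$ of the functions $f(\cdot,\Sigma)$ at $I$ span a space of dimension $\Theta(m^{2d-2})$, although the manifold has dimension $d(d+1)/2$ (Proposition 3.1).
2. **Optimal summaries.** For fixed $p$, one subsample of size $O(L^{2d-2})$ serves all queries. It keeps (3) projection-free whenever the margin in (2) dominates the approximation error. No summary with polynomially bounded entries has a smaller order of size in the worst case (Theorems 3.2 and 3.5).
3. **The exact trade-off between passes and memory.** With a fixed margin, bounded total weight and a fixed number of sequential passes, we determine the optimal memory up to constants (Theorem 4.1). For $d=3$, it is $\Theta(L^5)$, $\Theta(L^{25/9})$ and $\Theta(L^{125/61})$ bits for one, two and three passes.

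## 2 Related Work

**BW optimization and signed barycenters.** Gradient methods for positive weights are analyzed in [3, 4], and Afham [5] obtains dimension-independent linear convergence for a projected method at unit step size. For signed weights, the closest work is [1]. Zhou and Uribe [6] develop a proximal method on manifolds of bounded curvature, and [7, 8, 9] study signed barycenters of general measures. These works concern well-posedness and particular algorithms. We know of no earlier sharp bound on summary size or memory for (1).

**Summaries of data.** Sampling gives coresets for Wasserstein barycenters of size polynomial in $1/\varepsilon$ [10]. Matching polynomial moments, as in Tchakaloff's theorem [11] and polynomial sufficient statistics [12], does better for analytic losses. Applied to (1) together with homogeneity, it gives the exponent $d(d+1)/2-1$ on $L$. We use this classical mechanism, lower the exponent to $2d-2$ for every $d\ge3$, and prove optimality for every $d\ge2$. Using a differential equation to shorten an expansion is familiar from the fast multipole method [13].

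**Determinantal identities.** Our differential equations follow from Gårding's symmetric Cayley identity [14]. A related known fact is that power sums involve only zonal polynomials whose partitions have third part at most one [15, Chapters VI–VII].

**Multi-pass lower bounds.** We use the pass-elimination strategy of [16, 17]. The new ingredient is an interpolation theorem for BW transport maps, which shows that they carry many independent values even on sets of very small volume.

## 3 Summaries of Bures–Wasserstein conditional barycenter problems

Put $D=d(d+1)/2$, $a=2d-2$ and $\theta=a/(a+1)$. We identify symmetric matrices with $\mathbb R^D$ through their upper triangular entries. We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{vol}$ for Lebesgue outer measure. Gradients use the trace inner product.

The optimal transport map is $T(S,\Sigma)=2\nabla_Sf(S,\Sigma)$, so
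$$\nabla F(S)=I-\sum_k\lambda_kT(S,\Sigma_k).$$
Constants $c,C>0$ depend only on the parameters declared fixed and may change between occurrences. All proofs are in Appendix B.

### 3.1 The effective dimension

Associate the linear form $\xi\mapsto\operatorname{Tr}(U\xi)$ with differentiation in the symmetric direction $U$. Every polynomial $q(\xi)$ on symmetric matrices then defines an operator $q(\partial)$.

**Proposition 3.1.** *For every $Q\in\mathbb R^{d\times3}$ and $\Sigma\succ0$,*
$$\det(Q^\top\partial\,Q)^2f(\cdot,\Sigma)=0.\tag{4}$$
*Let $J_m$ be the span of the Taylor polynomials of order $m$ at $I$ of the functions $f(\cdot,\Sigma)$, $\Sigma\succ0$. Then*
$$\binom{m+a}{a}\le\dim J_m\le6^D\binom{m+a}{a}.$$

The symbols in (4) vanish simultaneously exactly on the matrices of rank at most two. These form a variety of dimension $2d-1$, and homogeneity of $f$ removes one more dimension.

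### 3.2 The optimal size of a summary

Write $F_x$ and $\Delta(x)$ for the objective and the margin at the query $x$. Let
$$\Lambda(x)=\big(1+(x-\bar X)^\top\hat C^{-1}(x-\bar X)\big)^{1/2}.$$

**Theorem 3.2 (One subsample for all queries).** *Let $\Sigma_1,\dots,\Sigma_n\in\mathcal S_\kappa$ and $0<\varepsilon\le1/2$. There is a probability vector $\pi$ with at most*
$$C_d(p+1)\big(\sqrt\kappa\log(\kappa/\varepsilon)\big)^{2d-2}+(p+1)^2$$
*nonzero entries, where $C_d$ depends only on $d$, with the following property. For all $x\in\mathbb R^p$, the weights $\pi_ks_k(x)$ sum to one, and their objective $\tilde F_x$ satisfies*
$$-\varepsilon\Lambda(x)S^{-1/2}\preceq\nabla\tilde F_x(S)-\nabla F_x(S)\preceq\varepsilon\Lambda(x)S^{-1/2}\quad\text{for all }S\succ0.\tag{5}$$

Since (5) holds arbitrarily close to the boundary of the cone, it preserves the feasibility guarantee of [1].

**Corollary 3.3.** *If also $\Delta(x)\ge2\varepsilon\Lambda(x)$, then step (3) for $\tilde F_x$ is projection-free and $\tilde F_x$ has an SPD minimizer. Every stationary point of $\tilde F_x$ is within $C\varepsilon$ of the unique minimizer of $F_x$. Here $C$ depends only on $d$, $\kappa$, a lower bound on $\Delta(x)$ and an upper bound on $\Lambda(x)$.*

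Thus, after preprocessing, projection-free steps of cost independent of $n$ do not need the pairwise condition of [1]. The next result underlies both of our lower bounds.

**Proposition 3.4 (Interpolation on small sets).** *Fix $d,\kappa$ and $\nu\in(0,1/2)$. There is $m_0$ such that, for all $m\ge m_0$ and $\ell\ge1$, there are $N\le Cm^a$ matrices $A_j$ with $\|A_j-I\|\le\nu$ and the following property. Every $\Omega\subset\mathcal S_\kappa$ with $\operatorname{vol}\Omega\ge e^{-\ell}$ contains $K\ge cm^a$ points $S_1,\dots,S_K$ for which the map*
$$\Gamma:\mathbb R^N\to\mathbb R^{DK},\qquad\Gamma w=\Big(\sum_jw_jT(S_l,A_j)\Big)_{l\le K},$$
*satisfies $\|\Gamma^\top y\|\ge\sigma\|y\|$ for all $y$, where $\sigma=e^{-Cm\ell}$.*

**Theorem 3.5 (Lower bound for summaries).** *Fix $d,\kappa$ and $b\ge1$. For all small $\varepsilon$, there is an instance $F$ of (1) with $n\le CL^{2d-2}$ matrices in $\mathcal S_\kappa$ and weights in $(0,2/n)$ that has the following property. Let $\tilde F$ be any instance whose signed weights and SPD matrices have norm at most $\varepsilon^{-b}$. If*
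$$\sup_{S\in\mathcal S_\kappa}\|\nabla\tilde F(S)-\nabla F(S)\|\le\varepsilon,$$
*then $\tilde F$ has at least $cL^{2d-2}$ terms.*

**Remark 3.6.** Every nonconstant weight vector with sum one arises from a scalar covariate: take $X_k=n\lambda_k-1$ and $x=\hat C$. Constant weights arise at $x=\bar X$. In Theorem 3.5 we have $\Lambda(x)^2=n\sum_k\lambda_k^2\le2$, so the exponent in Theorem 3.2 is optimal already for one covariate and one query.

## 4 Passes and memory for large-scale conditional barycenters

Fix $\Lambda_0\ge1$ and $0<\Delta_0\le\kappa^{-1/4}$. Call an instance of (1) *admissible* if
$$\Sigma_k\in\mathcal S_\kappa,\qquad\sum_k\lambda_k=1,\qquad\sum_k|\lambda_k|\le\Lambda_0,\qquad\Delta\ge\Delta_0.$$
Such an instance has a unique minimizer $S_*$ (Lemma A.1).

A *$P$-pass algorithm with $M$ bits* reads the list $(\lambda_k,\Sigma_k)_{k\le n}$ in the given order $P$ times and keeps an $M$-bit state between items. Each transition may be any Borel function of the state, the current item, the time and a random seed. The output $\hat S$ depends on the final state and the seed. The algorithm is *$\varepsilon$-accurate* if $\|\hat S-S_*\|\le\varepsilon$ with probability at least $2/3$ on every admissible list of length $n$.

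**Theorem 4.1 (Optimal trade-off).** *Fix $d\ge2$, $\kappa>1$, $\Lambda_0$, $\Delta_0$ and $P\ge1$, and let $\alpha=1/(1-\theta^P)$. For all small $\varepsilon$:*

1. *For every $n$, there is an $\varepsilon$-accurate $P$-pass algorithm with $CL^\alpha$ bits.*
2. *For every $n\ge CL^{2d-2}$, every $\varepsilon$-accurate $P$-pass algorithm uses at least $cL^\alpha$ bits. This holds even if accuracy is required only for positive weights.*

Part 2 limits the accelerated and adaptive methods proposed as future work in [1], whenever they read the data sequentially. Since $\alpha>1$, no method that stores a bounded number of matrices to $O(L)$ bits can finish in a bounded number of passes. Since $\kappa>1$ is arbitrary, this remains true for responses in any fixed neighborhood of the identity.

## 5 Conclusion

At high accuracy and in fixed dimension, the number $2d-2$ governs both the summary size and the memory needed for BW regression. The results are asymptotic, and we have not optimized the constants in $d$, $\kappa$ or $P$. Theorem 4.1 counts memory between items and does not bound the computation per item. Its lower bound uses a worst-case order, so it does not cover random access to the sample. The optimal trade-off for randomly ordered data remains open.

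# Appendix

Appendix A collects the geometric and polynomial tools. Appendix B proves the results in the order stated.

## A Preliminaries

The function $f$ is symmetric in its arguments, real analytic on $\mathbb S^d_{++}\times\mathbb S^d_{++}$, and homogeneous of degree $1/2$ in each argument. Moreover, $TST=\Sigma$ and $f=\operatorname{Tr}(ST)$. The identity $\int_0^\infty\log(1+ts)t^{-3/2}dt=2\pi\sqrt s$ gives
$$f(S,\Sigma)=\frac1{2\pi}\int_0^\infty\log\det(I+tS\Sigma)\frac{dt}{t^{3/2}},\qquad T(S,\Sigma)=\frac1\pi\int_0^\infty B_t\frac{dt}{t^{3/2}},\tag{6}$$
where $B_t=(S+(t\Sigma)^{-1})^{-1}$. Locally uniformly, $\|B_t\|=O(\min(1,t))$, which justifies differentiation under the integrals.

**Lemma A.1.** *An admissible instance has a unique minimizer $S_*$. It lies in $\mathcal B=\{\Delta_0^2I\preceq S\preceq\Lambda_0^2\sqrt\kappa I\}$, and in $\mathcal S_\kappa$ if the weights are positive. On any fixed bounded subset of $\mathbb S^d_{++}$,*
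$$\|S-S_*\|\le C\|\nabla F(S)\|,\qquad\|S-S_*\|^2\le C(F(S)-F(S_*)).$$

*Proof.* By [1, Theorem 3.2 and Proposition 3.3], a minimizer exists under (2), and its eigenvalues lie between $\Delta^2$ and $(\sum_k|\lambda_k|\sqrt{\lambda_{\max}(\Sigma_k)})^2$. This gives both inclusions.

By (6), the Hessian of $W_2^2(\cdot,\Sigma)$ in direction $U$ is
$$\mathcal H_\Sigma=\frac1\pi\int_0^\infty\operatorname{Tr}(B_tUB_tU)\,t^{-3/2}dt.$$
This increases with $\Sigma$ in the Löwner order, because $B_t$ does. Also $\mathcal H_{sI}=\sqrt s\,\mathcal H_I$. For $S\preceq RI$, the Hessian of $F$ is therefore at least $\Delta\mathcal H_I\ge\frac12\Delta R^{-3/2}\operatorname{Tr}U^2$. Strong convexity gives the remaining claims. ∎

We use three classical facts.

**Symmetric Cayley identity** [14, Theorem 2.2]. For symmetric $3\times3$ matrices $Y$, with $(\partial_Y)_{ij}=\frac12(1+\delta_{ij})\partial/\partial Y_{ij}$,
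$$\det(\partial_Y)(\det Y)^s=s(s+\tfrac12)(s+1)(\det Y)^{s-1}.\tag{7}$$

**Remez inequality** [18]. If $E$ is a subset of a convex body $B\subset\mathbb R^D$ and $h$ is a polynomial of degree at most $j$, then
$$\sup_B|h|\le(4D\operatorname{vol}B/\operatorname{vol}E)^j\sup_E|h|.$$
Nonmeasurable $E$ are covered by taking closures. The coefficients of $h$ are at most $C^j\sup_{[-1,1]^D}|h|$. Hence, for $E$ in a fixed bounded set,
$$\text{every coefficient of }h\text{ has modulus at most }(C/\operatorname{vol}E)^j\sup_E|h|.\tag{8}$$

**Fekete points.** Let $\mathcal J$ be an $N$-dimensional space of polynomials and $B$ a convex body. There are $z_1,\dots,z_N\in B$ and $u_1,\dots,u_N\in\mathcal J$ such that
$$h=\sum_jh(z_j)u_j\quad(h\in\mathcal J),\qquad\sup_B|u_j|\le1.\tag{9}$$
To obtain them, maximize the modulus of the evaluation determinant and apply Cramer's rule.

## B Proofs for main theorems and propositions

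### B.1 The effective dimension

Let $\mathcal V$ be the space of analytic functions on $\mathbb S^d_{++}$ that are homogeneous of degree $1/2$ and are annihilated by all the operators in (4).

**Lemma B.1.** *At every $S_0\succ0$, the Taylor polynomials of order $m$ of the elements of $\mathcal V$ form a space of dimension at most $6^D\binom{m+a}a$. Let $V$ be a smooth vector field near $S_0$ with $V(S_0)\notin\mathbb RS_0$. For the subspace of those $g\in\mathcal V$ with $\partial_Vg=0$ near $S_0$, the bound holds with $a-1$ in place of $a$.*

*Proof.* Filter by order of vanishing at $S_0$. It suffices to sum, over $j\le m$, the dimension of the space of possible lowest-order terms $h$ of degree $j$.

Take lowest-order terms in (4) and in Euler's identity $\operatorname{Tr}(S\nabla g)=g/2$. This shows that $h$ is annihilated by the ideal $\mathcal I$ generated by all $\det(Q^\top\xi Q)^2$ and by $\operatorname{Tr}(S_0\xi)$. In the second case, add the generator $\operatorname{Tr}(V(S_0)\xi)$. The space of such $h$ has dimension at most $\dim(\mathbb C[\xi]/\mathcal I)_j$.

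A complex zero $\xi$ of $\mathcal I$ has rank at most two, so $\xi=uv^\top+vu^\top$ with $u,v\in\mathbb C^d$. The equation $u^\top S_0v=0$ defines an irreducible hypersurface in $\mathbb C^{2d}$, since this quadratic form has rank $2d\ge4$. In the second case, $u^\top V(S_0)v$ is not a multiple of that form and lowers the dimension by one more. The scaling $(u,v)\mapsto(tu,v/t)$ fixes $\xi$. Thus the zero set of $\mathcal I$ has dimension at most $e$, where $e=a$ in the first case and $e=a-1$ in the second.

The sextics in $\mathcal I$ have the same zero set, so $D-e$ generic ones form a regular sequence. Consequently,
$$\sum_{j\le m}\dim(\mathbb C[\xi]/\mathcal I)_j\le[t^m]\frac{(1+t+\dots+t^5)^{D-e}}{(1-t)^{e+1}}\le6^D\binom{m+e}e.\qquad∎$$

**Proof for Proposition 3.1.**

*Step 1: the equations.* We may assume that $Q$ has rank three, since otherwise the operator is zero. It sends $g$ to $\det(\partial_Y)^2g(S+QYQ^\top)|_{Y=0}$. Up to a term independent of $Y$,
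$$\log\det\big(I+t(S+QYQ^\top)\Sigma\big)=\log\det\big((Q^\top B_tQ)^{-1}+Y\big).$$
Differentiating (7) at $s=0$ gives $\det(\partial_Y)\log\det Y=\frac12(\det Y)^{-1}$. By (7) at $s=-1$, a second application gives zero. Now (6) proves (4), and Lemma B.1 gives the upper bound on $\dim J_m$.

By symmetry and differentiation in the other argument, the entries of $T(S,\cdot)$ also belong to $\mathcal V$.

*Step 2: the lower bound for $d=2$.* For complex $|z|<1$, let $Y_z$ be the SPD map $\zeta\mapsto\zeta+z\bar\zeta$ on $\mathbb C=\mathbb R^2$. The product $Y_zY_w$ is $\zeta\mapsto(1+z\bar w)\zeta+(z+w)\bar\zeta$. Its singular values are $|1+z\bar w|\pm|z+w|$, so
$$f(sY_z^2,Y_w^2)=2\sqrt s\,|1+z\bar w|=2\sqrt s\sum_{i,j\ge0}\binom{1/2}i\binom{1/2}jz^i\bar z^j\bar w^iw^j.$$
No binomial coefficient here vanishes, and $(s,z)\mapsto sY_z^2$ is a chart at $I$. Differentiating in $w$ and $\bar w$ shows that $J_m$ contains the Taylor polynomial of every smooth $\frac12$-homogeneous function near $I$.

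*Step 3: general $d$.* By (6), the term of degree $j\ge1$ in $f(I+H,\Sigma)$ is
$$\frac{(-1)^{j-1}}{2\pi j}\int_0^\infty\operatorname{Tr}\big[\big(t\Sigma(I+t\Sigma)^{-1}H\big)^j\big]t^{-3/2}dt.$$
This and the constant term are continuous in $\Sigma\succeq0$. So $J_m$ also contains the Taylor polynomials for singular $\Sigma$.

If $U=[u\ v]$ has orthonormal columns, then $f(S,U\Sigma'U^\top)=f(U^\top SU,\Sigma')$. By Step 2, $J_m$ contains the Taylor polynomial of $(u^\top Sv)^j(u^\top Su)^{1/2-j}$. For $j\le m$, its lowest-order term is $(u^\top Hv)^j$.

A homogeneous operator $q(\partial)$ of degree $j$ annihilates this term exactly when $q(uv^\top+vu^\top)=0$. Hence these terms span a space of the same dimension as the forms of degree $j$ restricted to the cone
$$\mathcal C=\{uv^\top+vu^\top:u\perp v\}.$$
Parametrize part of $\mathcal C$ by $u=(1,u')$ and $v=(-u'\cdot v',v')$. At $u'=0$ and $v'=\mathbf 1$, the entries $\xi_{1i}$ and $\xi_{ii}$, $2\le i\le d$, have differentials $dv_i$ and $2\,du_i$. These $a$ entries are therefore algebraically independent on $\mathcal C$. It follows that
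$$\dim J_m\ge\sum_{j\le m}\binom{j+a-1}{j}=\binom{m+a}a.\qquad∎$$

### B.2 Compression

**Proof for Theorem 3.2.** Use the coordinates $\Sigma(Z)=(I+Z)(I-Z)^{-1}$. Then $\Sigma_k=\Sigma(Z_k)$ with
$$\|Z_k\|_{\rm op}\le\vartheta:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
For $S\succ0$ and a real unit vector $v$, put
$$\phi(Z)=v^\top S^{1/4}T(S,\Sigma(Z))S^{1/4}v,\qquad\phi(0)=1.$$

For complex $|\zeta|<1/\vartheta$, the matrix $\Sigma(\zeta Z_k)^{-1}$ has positive definite Hermitian part, and hence so does $B_t$. By (6), $\zeta\mapsto\phi(\zeta Z_k)$ is holomorphic with positive real part on this disc. Carathéodory's coefficient inequality bounds its $j$th coefficient by $2\vartheta^j$. So the Taylor polynomial $\phi_m$ of order $m$ satisfies
$$|\phi(Z_k)-\phi_m(Z_k)|\le\frac{2\vartheta^{m+1}}{1-\vartheta}\le\sqrt\kappa\,e^{-2m/\sqrt\kappa}\le\frac\varepsilon2$$
for $m=\lceil\frac12\sqrt\kappa\log(2\sqrt\kappa/\varepsilon)\rceil$.

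A change of coordinates acts linearly on Taylor polynomials. By Lemma B.1, all the $\phi_m$, over all $S$ and $v$, lie in one space $\mathcal J$ of dimension at most $6^D\binom{m+a}a$. Consider the uniform averages of
$$1,\quad X_k,\quad X_kX_k^\top,\quad h(Z_k),\quad X_kh(Z_k)\qquad(h\in\mathcal J).$$
Carathéodory's theorem on convex hulls gives a probability vector $\pi$ with the same averages and support of size at most $(p+1)\dim\mathcal J+(p+1)^2$.

Since $s_k(x)$ is affine in $X_k$, the new weights sum to one, and both weightings give the same sum of $\phi_m(Z_k)$. Also,
$$\sum_k\pi_ks_k(x)^2=\frac1n\sum_ks_k(x)^2=\Lambda(x)^2.$$
Both weight vectors thus have $\ell_1$ norm at most $\Lambda(x)$, so their sums of $\phi(Z_k)$ differ by at most $\varepsilon\Lambda(x)$. As $v$ is arbitrary, this is (5). ∎

**Proof for Corollary 3.3.** Write $\Delta=\Delta(x)$ and $\Lambda=\Lambda(x)$. By (6), $T$ is increasing in $\Sigma$, and $T(S,sI)=\sqrt s\,S^{-1/2}$. Together with (5), this gives
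$$\tfrac12\Delta S^{-1/2}\preceq I-\nabla\tilde F_x(S)\preceq\Lambda\kappa^{1/4}S^{-1/2}.$$
The left inequality makes (3) projection-free.

Existence follows as in [1]. The function $\tilde F_x$ is continuous and coercive on the closed cone. At a singular $S$, we have $\frac{d}{dt}\tilde F_x(S+tI)\le d-\Delta/(2\sqrt t)<0$ for small $t>0$, so $S$ is not a minimizer.

At a stationary point, the two inequalities give $\frac14\Delta^2I\preceq S\preceq\Lambda^2\sqrt\kappa I$. Then (5) gives $\|\nabla F_x(S)\|\le C\varepsilon$, and Lemma A.1 applies. ∎

### B.3 Interpolation on small sets

**Proof for Proposition 3.4.** Expand in the entries of $H$:
$$f(S,I+H)=\sum_\beta g_\beta(S)H^\beta,\qquad T(S,I+H)=\sum_\beta T_\beta(S)H^\beta.$$
Then $T_\beta=2\nabla g_\beta$. The space $\mathcal G=\operatorname{span}\{g_\beta:|\beta|\le m\}$ lies in $\mathcal V$. By symmetry of $f$ and equality of row and column rank, $\dim\mathcal G=\dim J_m$. Below, factors polynomial in $m$ are absorbed into $C^m$.

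*Step 1: integrality.* Put $S=Y^2$ with $Y\succ0$, and let $T^{(j)}$ be the part of $T$ of degree $j$ in $H$. From $TY^2T=I+H$, we get $T^{(0)}=Y^{-1}$ and
$$YT^{(j)}+T^{(j)}Y=\mathbf 1_{j=1}H-\sum_{0<i<j}T^{(i)}Y^2T^{(j-i)}\qquad(j\ge1).$$
Let $\delta(Y)>0$ be $\det Y$ times the determinant of $U\mapsto YU+UY$ on symmetric matrices. It is a homogeneous integer polynomial of degree at most $2D$. By induction and Cramer's rule, $\delta^{2j-1}T^{(j)}$ has integer polynomial entries for $j\ge1$.

Each $T_\beta(Y^2)$ is homogeneous of degree $-1$. Thus, for $|\beta|\le m$, the entries of $\delta^{2m}T_\beta(Y^2)$ are integer polynomials of degree less than $4Dm$.

Since $g_\beta=\operatorname{Tr}(ST_\beta)$, the function $\delta^{2m}g(Y^2)$ is a polynomial of degree at most $4Dm+1$ for each $g\in\mathcal G$. In particular, $g$ is determined by its Taylor polynomial of order $4Dm+1$ at any point.

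*Step 2: many independent gradients.* Choose a largest family of $K_0\ge0$ points of $\mathbb S^d_{++}$ at which the gradient of $g\in\mathcal G$ can be prescribed arbitrarily. Let $\mathcal W\subset\mathcal G$ be the subspace on which these gradients vanish. It has codimension $DK_0$.

By maximality, $\{\nabla g(S):g\in\mathcal W\}$ is a proper subspace for every $S$. Suppose $\mathcal W\ne0$. In the open set where this subspace has maximal dimension, choose $S_0$ at which some element of $\mathcal W$ is nonzero. Near $S_0$, there is a nonvanishing smooth field $V$ with $\partial_Vg=0$ for all $g\in\mathcal W$. Euler's identity shows that $V(S_0)\notin\mathbb RS_0$.

Step 1 and Lemma B.1 give $\dim\mathcal W\le Cm^{a-1}$, which is also true if $\mathcal W=0$. Therefore, for $m\ge m_0$,
$$DK_0\ge\binom{m+a}a-Cm^{a-1}\ge cm^a.$$

*Step 3: a large determinant on $\Omega$.* By Step 2, we can select $DK_0$ indices $\beta$ so that the square matrix $G=[T_\beta(S_l)]$, with $D$ rows per point, is not identically singular.

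Put $S_l=Y_l^2$. By Step 1, $\det G\cdot\prod_l\delta(Y_l)^{2mD}$ is a nonzero integer polynomial of degree at most $4D^2m$ in each $Y_l$. One of its coefficients has modulus at least one. The square roots of the elements of $\Omega$ form a bounded set of volume at least $ce^{-\ell}$, since squaring is Lipschitz. Applying (8) to each $Y_l$ in turn yields points of $\Omega$ with
$$|\det G|\ge e^{-Cm\ell K_0}.$$

*Step 4: a well-conditioned submatrix.* By Cauchy's estimates, the rows of $G$ have norm at most $C^m$. Divide by this bound. The rows then have norm at most one and span a parallelepiped of volume at least $e^{-C_1m\ell K_0}$.

Let $\tau=e^{-2C_1m\ell}$. While some row is at distance less than $\tau$ from the span of the other remaining rows, delete all $D$ rows of its point. Each deletion multiplies the volume spanned by the remaining rows by at least $1/\tau$. That volume never exceeds one, so $K\ge K_0/2$ points remain. The corresponding rows $G'$ of the original matrix satisfy
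$$\|G'^\top y\|\ge\tau\|y\|_\infty\ge e^{-C_2m\ell}\|y\|,\tag{10}$$
with $C_2$ independent of $\Omega$.

*Step 5: replacing derivatives by data.* Apply (9) on $[-r,r]^D$ to the Taylor polynomials of order $2m$ of $\mathcal V$ at $I$, written in the variable $H$. We obtain $N\le Cm^a$ points $H_j$ and polynomials $u_j$. Set $A_j=I+H_j$. By (8) and rescaling, the coefficient $b_{j\beta}$ of $H^\beta$ in $u_j$ has modulus at most $(C/r)^m$ when $|\beta|\le m$.

For small $r$, the Taylor remainder of order $2m$ of $T(S,I+H)$ on this cube is at most $(Cr)^{2m}$, uniformly in $S\in\mathcal S_\kappa$. Taking the coefficient of $H^\beta$ in (9) gives
$$\Big\|T_\beta(S)-\sum_jb_{j\beta}T(S,A_j)\Big\|\le(Cr)^m.$$
For the matrix $\mathbf b=(b_{j\beta})$, we conclude that
$$\|G'-\Gamma\mathbf b\|_{\rm op}\le(C_3r)^m,\qquad\|\mathbf b\|_{\rm op}\le(C_3/r)^m.$$
Choose $r=e^{-C_4\ell}$, with $C_4$ so large that $\|H_j\|\le\nu$ and $(C_3r)^m\le\frac12e^{-C_2m\ell}$. The $A_j$ do not depend on $\Omega$, and (10) yields
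$$\|\Gamma^\top y\|\ge\tfrac12e^{-C_2m\ell}(r/C_3)^m\|y\|\ge e^{-Cm\ell}\|y\|.\qquad∎$$

### B.4 The lower bound for summaries

Fix $\nu\in(0,1/2)$ so small that $A$ and $(1+\nu)^2A$ lie in $\mathcal S_\kappa$ whenever $\|A-I\|\le\nu$. Take the matrices $A_j$ of Proposition 3.4. An *$(m,\ell)$-block* of fixed mass $\mu$ and value $w\in[-\omega,\omega]^N$ consists of the $2N$ items
$$\Big(\frac\mu{2N}-\frac{w_j}\nu,\ A_j\Big),\qquad\Big(\frac\mu{2N}+\frac{w_j}\nu,\ (1+\nu)^2A_j\Big).$$
Here $\omega=e^{-C_5m\ell}$. We choose $C_5$ so large that all weights lie in $(0,\mu/N)$ and $N^2\omega/\sigma$ is below a sufficiently small constant.

The total mass does not depend on $w$. By homogeneity, any instance containing the block satisfies
$$\nabla F_w=\nabla F_0-G_w,\qquad G_w(S):=\sum_jw_jT(S,A_j).\tag{11}$$

**Proof for Theorem 3.5.** Use one block of mass one, with $\Omega=\mathcal S_\kappa$ and a large constant $\ell$. By (11) and Proposition 3.4, the vectors $(\nabla F_w(S_l))_{l\le K}$ cover a ball in $\mathbb R^{DK}$ of radius $\sigma\omega\ge e^{-Cm}$.

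Suppose every $F_w$ has a summary of the stated kind with at most $N'\le L^a$ terms. For $S\in\mathcal S_\kappa$, the inequality $\|A^{1/2}-B^{1/2}\|_{\rm op}\le\|A-B\|_{\rm op}^{1/2}$ gives
$$\|T(S,A)-T(S,B)\|\le C\|A-B\|^{1/2}.$$
Replace each weight and each matrix of a summary by an element of an $\varepsilon^C$-net. For large $C$, this changes $I-\sum_j\tilde\lambda_jT(S,\tilde\Sigma_j)$ by at most $\varepsilon$. The ball is therefore covered by $e^{CN'L}$ balls of radius $2\varepsilon\sqrt K$.

Take $m=\lfloor cL\rfloor$ with $c$ small. The ratio of the radii is then at least $\varepsilon^{-1/2}$. Comparing volumes gives $CN'L\ge DKL/2$, so $N'\ge cL^a$. ∎

### B.5 Passes and memory

**Proof for Theorem 4.1, part 1.** Write $F=\operatorname{Tr}S-2g+\text{const}$, where $g=\sum_k\lambda_kf(\cdot,\Sigma_k)\in\mathcal V$.

*Step 1: shrinking a ball.* Suppose we know a ball of radius $r\le r_0$ containing $S_*$, where $r_0$ is a small constant, and let $m\ge3$. By analyticity and compactness of $\mathcal B\times\mathcal S_\kappa$, the Taylor polynomial of $g$ of order $m$ at the center has error at most $(Cr)^m$ on the ball.

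Apply (9) to the space of Taylor polynomials in Lemma B.1. This gives $O(m^a)$ points $z_j$ that depend only on the ball and on $m$. If $|\hat g_j-g(z_j)|\le r^m$ for all $j$, then $\hat g=\sum_j\hat g_ju_j$ is within $(Cr)^m$ of $g$ on the ball.

By Lemma A.1, a minimizer of $\operatorname{Tr}S-2\hat g$ on the ball is within $(Cr)^{m/2}\le\frac12r^{m/3}$ of $S_*$, provided $r_0$ is small. Rounding it gives a new ball of radius $r^{m/3}$ that contains $S_*$ and is described by $O(m\log(1/r))$ bits. In the first pass, cover $\mathcal B$ by a constant number of balls of radius $r_0$ and minimize over all of them.

*Step 2: computing the values in one pass.* Round each increment $y_k=\lambda_kf(z_j,\Sigma_k)$, independently and without bias, to an adjacent multiple of $r^{3m}$. The total variance is at most $r^{3m}\sum_k|y_k|\le Cr^{3m}$. By Kolmogorov's maximal inequality, all partial sums have error at most $r^m$, except with probability $Cr^m$.

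Each counter thus needs $O(m\log(1/r))$ bits, independently of $n$, and we abort on overflow. The pass uses $O(m^{a+1}\log(1/r))$ bits and fails with probability $O(m^ar_0^m)$.

*Step 3: choosing the orders.* In pass $i$, use $m_i=\lceil3M^{\theta^{i-1}/(a+1)}\rceil$. The radius after that pass satisfies $\log(1/r_i)=\Theta(M^{1-\theta^i})$. Every pass uses $O(M^{\theta^{i-1}}M^{1-\theta^{i-1}})=O(M)$ bits. Taking $M=CL^\alpha$ gives $r_P\le\varepsilon$, and the total failure probability tends to zero with $\varepsilon$. ∎

The lower bound needs one more lemma. It says that limited information about a block can localize the minimizer only for a small set of unperturbed minimizers. Probabilities refer to uniform $w\in[-\omega,\omega]^N$.

**Lemma B.2.** *Fix $\gamma\in(0,1)$ and the block mass. There is $C_*\ge1$ with the following property. Let $\mathcal Z$ be a family of instances with positive weights and matrices in $\mathcal S_\kappa$, all containing the same $(m,\ell)$-block. Write $S_z(w)$ for the minimizer of $z\in\mathcal Z$ when the block has value $w$.*

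*Let $\mathcal A$ be a Borel set with $\Pr(\mathcal A)\ge e^{-B}$, and let $\ell'\ge C_*(m\ell+B/m^a)$. Suppose each $z\in\mathcal Z$ has a Borel set $\mathcal A_z\subset\mathcal A$ with*
$$\Pr(\mathcal A_z)\ge\gamma\Pr(\mathcal A),\qquad\operatorname{vol}S_z(\mathcal A_z)\le e^{-\ell'}.$$
*Then $\operatorname{vol}\{S_z(0):z\in\mathcal Z\}<e^{-\ell}$.*

*Proof.* Otherwise, Proposition 3.4 supplies points $S_{z_1}(0),\dots,S_{z_K}(0)$. A uniform element of $\mathcal A$ belongs to at least $\gamma K$ of the sets $\mathcal A_{z_l}$ on average. With probability at least $\gamma/2$, it belongs to at least $t=\lceil\gamma K/2\rceil$ of them. So some index set $J$ of size $t$ satisfies
$$\Pr(\mathcal A_J)\ge\gamma2^{-K-1}e^{-B},\qquad\mathcal A_J:=\bigcap_{l\in J}\mathcal A_{z_l}.\tag{12}$$

We now bound this probability from above. All minimizers lie in $\mathcal S_\kappa$, where the transport maps are uniformly bounded and Lipschitz. Lemma A.1 and (11) give $\|S_z(w)-S_z(0)\|\le CN\omega$. Stationarity gives
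$$G_{w-w'}(S_z(w))=\nabla F_{w'}(S_z(w))-\nabla F_{w'}(S_z(w')).$$
Write $\mathbf S(w)=(S_{z_l}(w))_{l\in J}$, and let $\Gamma_J$ consist of the corresponding rows of $\Gamma$. Since $G_v$ is $C\|v\|_1$-Lipschitz and $t\le N$,
$$\|\Gamma_J(w-w')\|\le C\|\mathbf S(w)-\mathbf S(w')\|+CN^2\omega\|w-w'\|.$$

Let $E$ be the row space of $\Gamma_J$, which has dimension $Dt$. For $w-w'\in E$, the left side is at least $\sigma\|w-w'\|$. By the choice of $\omega$, we have $CN^2\omega\le\sigma/2$. On each translate of $E$, therefore, $w$ is a $(C/\sigma)$-Lipschitz function of $\mathbf S(w)$. Each such slice of $\mathcal A_J$ has volume at most $(C/\sigma)^{Dt}e^{-\ell't}$.

The projection of the cube onto $E^\perp$ has volume at most $(2\omega\sqrt N)^{N-Dt}$. By Fubini's theorem,
$$\Pr(\mathcal A_J)\le N^{N/2}\Big(\frac C{\sigma\omega}\Big)^{Dt}e^{-\ell't}\le e^{(Cm\ell-\ell')t},$$
where we used $N\le Ct$ and $\log N\le Cm$. Comparing with (12) gives $\ell'\le C(m\ell+B/m^a)$. This is a contradiction when $C_*$ is large. ∎

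**Proof for Theorem 4.1, part 2.** Suppose an algorithm with $M\ge1$ bits is $\varepsilon$-accurate for positive weights.

*Step 1: the hard distribution.* Put $\gamma=1/(6P)$ and $B=2PM+\log(1/\gamma)$. Let $\ell_0$ be a large constant. For $1\le i\le P$, set
$$m_i=\lceil m_0M^{\theta^{i-1}/(a+1)}\rceil,\qquad\ell_i=C_*(m_i\ell_{i-1}+B/m_i^a).$$
Induction gives $\ell_i\le CM^{1-\theta^i}$.

The list consists of blocks $P,P-1,\dots,0$, in this order. For $i\ge1$, block $i$ is an $(m_i,\ell_{i-1})$-block of mass $1/(2P)$ with uniform value $w_i$. Block $0$ is the item $(1/2,w_0)$, where the matrix $w_0$ is uniform in the ball of radius $\nu$ about $I$. All the $w_i$ are independent. The length is at most $CM^\theta$, and any greater length is obtained by splitting block $0$ into equal copies.

Fix a seed for which the algorithm succeeds with probability at least $2/3$ under this distribution. We use two further objects:

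- $S^{(i)}$ is the minimizer obtained after replacing $w_{i+1},\dots,w_P$ by zero. In particular, $S^{(P)}=S_*$.
- $\mathsf R_i$ records the states at the end of block $i$ in passes $1,\dots,i$. In particular, $\mathsf R_0$ is empty.

Call a Borel event *$i$-thin* if, whenever $(w_j)_{j\ne i}$ and $\mathsf R_i$ are fixed, the values of $S^{(i)}$ on the event form a set of volume at most $e^{-\ell_i}$. We prove by induction that
$$\text{every }i\text{-thin event has probability at most }(2i+1)\gamma.\tag{13}$$

*Step 2: the case $i=0$.* Let $U(S)$ be the weighted sum of the transport maps of blocks $1,\dots,P$, all at value zero. Stationarity gives $T(S^{(0)},w_0)=2(I-U(S^{(0)}))$, and hence
$$w_0=4\big(I-U(S^{(0)})\big)S^{(0)}\big(I-U(S^{(0)})\big).$$
This is a $C$-Lipschitz function of $S^{(0)}\in\mathcal S_\kappa$, with $C$ independent of the blocks. A $0$-thin event thus has probability at most $Ce^{-\ell_0}$, which is at most $\gamma$ for large $\ell_0$.

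*Step 3: eliminating one pass.* Let $\mathcal E$ be $i$-thin, with $i\ge1$, and fix all inputs except $w_i$ and $w_{i-1}$. The entries of $\mathsf R_i$ and $\mathsf R_{i-1}$ alternate in time. Each entry of $\mathsf R_i$ is a function of $w_i$ and the preceding entry, if there is one. Each entry of $\mathsf R_{i-1}$ is a function of $w_{i-1}$ and the preceding entry.

It follows that the two records partition the pairs $(w_i,w_{i-1})$ into at most $2^{2PM}$ rectangles $\mathcal A\times\mathcal A'$. It also follows that $w_i$ and $\mathsf R_{i-1}$ determine the rectangle.

For $z\in\mathcal A'$, let $\mathcal A_z=\{w\in\mathcal A:(w,z)\in\mathcal E\}$. Let $\mathcal E'$ be the event that the rectangle containing the input satisfies
$$\Pr(\mathcal A)\ge\gamma2^{-2PM}\qquad\text{and}\qquad\Pr(\mathcal A_{w_{i-1}})\ge\gamma\Pr(\mathcal A).$$
This event is Borel by Fubini's theorem. The first condition fails with probability at most $\gamma$. The probability that $\mathcal E$ holds and the second condition fails is also at most $\gamma$. Hence $\Pr(\mathcal E)\le\Pr(\mathcal E')+2\gamma$.

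Now fix $(w_j)_{j\ne i-1}$ and $\mathsf R_{i-1}$, which fixes the rectangle. Apply Lemma B.2 to block $i$, with $\mathcal Z$ indexed by the values of $w_{i-1}$ allowed by $\mathcal E'$, and with all higher blocks at value zero. Then $S_z(w_i)=S^{(i)}$ and $S_z(0)=S^{(i-1)}$. Thinness of $\mathcal E$ gives $\operatorname{vol}S_z(\mathcal A_z)\le e^{-\ell_i}$. The lemma shows that $\mathcal E'$ is $(i-1)$-thin, which proves (13).

*Step 4: conclusion.* The output is determined by $\mathsf R_P$ and $(w_j)_{j<P}$. If a ball of radius $\varepsilon$ had volume at most $e^{-\ell_P}$, the success event would be $P$-thin. By (13), its probability would be at most $(2P+1)\gamma\le1/2$, a contradiction. Therefore
$$L\le C\ell_P\le CM^{1-\theta^P}.$$
This fails for $M=\lfloor cL^\alpha\rfloor$ when $c$ is small. Since $\alpha\le a+1$, the hard lists for this $M$ need only $CM^\theta\le CL^{2d-2}$ items. ∎
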